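# OPTIMAL FRACTIONAL FACTORIAL DESIGNS FOR cDNA MICROARRAY EXPERIMENTS: SHARP THRESHOLDS UNDER THE BASELINE PARAMETRIZATION

Claude

*Autonomous unpublished manuscript*

We study fractional replication of an $n$-factor microarray experiment under the baseline parametrization, using approximate design theory. Interactions of more than $t$ factors are negligible, and effects of at most $u\le t$ factors are of interest. For symmetric factorials, the least average variance of the $u$-factor effects is determined for all $n,t,u$, up to a factor $C^u$ with $C$ absolute. For two-level factorials with $t$ and $u$ fixed, asymptotically optimal designs are obtained. We then compare with local designs, which move at most $u$ factors off baseline and need no assumption on interactions. When $u\to\infty$ and $u=o(\sqrt n)$, two sharp thresholds appear. In symmetric factorials, the efficiency of the best local design passes from exponentially small to $1-o(1)$ at $t\sim\sqrt{nu}$, and the exponent is identified. In general factorials, local designs become an essentially complete class at $t\sim2\sqrt{nu}$. The latter threshold is also located, within an asymptotic factor $\pi/2$, for any hierarchical set of effects involving all the factors.

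**1. Introduction.** The baseline parametrization defines factorial effects with reference to a control level of each factor. Yang and Speed (2002) and Glonek and Solomon (2004) used it for small microarray experiments. Banerjee and Mukerjee (2008), hereafter BM, found optimal saturated designs for general factorials with every interaction in the model. In their Section 6.2 they raised the problem of fractional replication: how should one design the experiment when the factors are numerous and some interactions can be ignored?

Later work has taken two directions. One is computational. Zhang and Mukerjee (2013) obtained efficient microarray designs for full factorials from numerically optimized design measures, and Mukerjee and Huda (2016) did so for unblocked fractions. The other concerns bias in unblocked experiments. Mukerjee and Tang (2012) proved two-level orthogonal arrays optimal in the absence of interactions and ranked them by aberration; see Xia, Sun and Wang (to appear) for more levels. Sun and Tang (2022) established the robustness of Rechtschaffner designs, which stay close to the baseline. Karunanayaka and Tang (2017) studied compromises between efficiency and bias. To our knowledge, it has not been determined how the attainable precision depends on the order of the interactions retained, or when a design that stays close to the baseline is optimal. The following example shows how much is at stake.

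EXAMPLE 1. Suppose the main effects of 100 two-level factors are of interest. Variances refer to design measures and are in units of $\sigma^2/N$, for $N$ slides. If each sample has at most one factor off baseline, then no interaction can cause bias, but the average variance is at least 50. If interactions of three or more factors are negligible, Result 3 below gives a design with variance $6.75$, and no design has average variance below $6.35$. If three-factor interactions are also admitted, Result 1 gives variance at most 18. Once interactions of up to 16 factors are admitted, Result 5 shows that every design is matched or beaten by one of the first kind. Thus the knowledge that all interactions of 17 to 100 factors vanish brings no gain at all.

Some of our tools come from the polynomial method in quantum computation [Beals et al. (2001)]. The order $\sqrt{nu}$ is familiar there as the cost of finding $u$ marked items among $n$ [Grover (1996); Buhrman et al. (1999)], and the success probability is known to be exponentially small below a small multiple of it [Klauck, Špalek and de Wolf (2007)]. We need exact constants and exponents, which come from Hahn polynomials. No knowledge of quantum computation is required.

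Section 2 describes the setup. Section 3 gives the designs, the least variance and the first threshold for symmetric factorials. Section 4 gives the second threshold for general factorials. Dye-coloring is treated in Section 5 and remaining issues in Section 6. Proofs appear in the supplementary material at the end.

**2. Experimental setup.** There are $n\ge2$ factors, the $j$th having levels $0,\ldots,s_j-1$, where $s_j\ge2$ and $0$ is the baseline. For a treatment combination $x$, let $|x|$ be its number of nonzero entries. Write $y\preceq x$ if $y_j\in\{0,x_j\}$ for all $j$, and let $I_y(x)$ be the indicator of this event. Every function $f$ of the treatment combinations has the expansion

$$f=\sum_y\theta_y(f)I_y,\qquad \theta_y(f)=\sum_{z\preceq y}(-1)^{|y|-|z|}f(z).$$

For the expected log intensity $\tau$, the quantities $\theta_y=\theta_y(\tau)$, $y\neq0$, are the baseline parameters of BM, and $\theta_y$ has order $|y|$.

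We assume $\tau\in\mathcal P_t$, the span of the $I_y$ with $|y|\le t$. Equivalently, $\mathcal P_t$ is spanned by the functions of at most $t$ factors. Hence a product of members of $\mathcal P_t$ and $\mathcal P_{t'}$ lies in $\mathcal P_{t+t'}$.

A slide $(x,x')$ yields a log intensity ratio with mean $\tau(x)-\tau(x')$ and variance $\sigma^2$. Different slides are uncorrelated. A design measure, or simply a design, is a probability distribution $\xi$ on the slides. Uninformative slides $(x,x)$ are allowed for convenience. Put

$$Q_\xi(f)=\sum_{x,x'}\xi(x,x')\{f(x)-f(x')\}^2 .$$

For a linear combination $\ell$ of the baseline parameters, let

$$V_\xi(\ell)=\sup_{f\in\mathcal P_t}\{2\ell(f)-Q_\xi(f)\}.\tag{1}$$

This is the least $V$ such that $\ell(f)^2\le VQ_\xi(f)$ on $\mathcal P_t$, and it is infinite if $\ell$ is not estimable. If $N$ slides are allocated in the proportions $\xi$, the best linear unbiased estimator of $\ell$ has variance $\sigma^2V_\xi(\ell)/N$.

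**3. The $s^n$ factorial.**

3.1. *Design criteria.* Unless stated otherwise, in this section all factors have $s$ levels. Let $b=s-1$, and let $1\le u\le\min(t,n)$. There are $M=\binom nu b^u$ parameters of order $u$, and their least average variance is

$$A(t)=\min_\xi\frac1M\sum_{|y|=u}V_\xi(\theta_y).$$

Call a design *local* if it uses only treatment combinations in $B_u=\{x:|x|\le u\}$. An example is obtained by retaining from the saturated design of BM the slides that lie within $B_u$. Every function on $B_u$ extends to a member of $\mathcal P_u$. So, for effects of order at most $u$, a local design gives the same variances for every $t\ge u$.

Let $A_{\rm loc}$ be the least average variance among local designs, and put $\mathrm{Eff}(t)=A(t)/A_{\rm loc}$. A small value of $\mathrm{Eff}(t)$ means that much can be gained from the negligibility of interactions.

3.2. *Explicit designs and the least variance.* Define

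$$\varphi_l=\frac{(2l-1)\pi}{2t},\qquad r_l=\frac1{4t^2\sin^2(\varphi_l/2)}\qquad(1\le l\le2t).$$

The $r_l$ add up to one. Generate a treatment combination as follows.

(I) Draw $u$ independent angles, each equal to $\varphi_l$ with probability $r_l$. Let $\Phi$ be their sum and $p=\sin^2(\Phi/2)$.

(II) Independently for each factor, keep the baseline level with probability $1-p$, and otherwise choose one of the other levels uniformly.

Let $\xi_{t,u}$ be the design that compares two independently generated treatment combinations.

RESULT 1. *For any $s_1\times\cdots\times s_n$ factorial and any $y$ with $|y|=u\le t$,*

$$V_{\xi_{t,u}}(\theta_y)\le\frac{(2t)^{2u}}{2(u!)^2}\prod_{j:\,y_j\ne0}(s_j-1).$$

This bound does not involve $n$. The next result shows that it has the right order until local designs catch up.

RESULT 2. *For the $s^n$ factorial and $1\le u\le t\le n$, let $m_u=b\min(t^2,nu)/u^2$. Then*

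$$\tfrac14(m_u/27)^u\le A(t)\le\tfrac12(30\,m_u)^u .$$

*Moreover, a single design has $V_\xi(\theta_y)\le\frac12(60\,m_{|y|})^{|y|}$ simultaneously for all $y$ with $1\le|y|\le t$.*

Thus admitting interactions of up to $t$ factors inflates the variance of the main effects by a factor of order $\min(t^2,n)$.

For two levels and fixed $t$, the constant can be identified. Let $\omega$ be a distribution on $\{0,1\}^2$ with marginal means $p,p'$ and covariance $c_\omega$. The *product design* $\omega^n$ draws the pairs $(x_j,x'_j)$ independently from $\omega$. For polynomials $q$ of degree at most $t-u$, put

$$\|q\|_\omega^2=\{p(1-p)\}^uq(p)^2+\{p'(1-p')\}^uq(p')^2-2c_\omega^u\,q(p)q(p'),$$

and let $\kappa_{t,u}$ be the maximum of $q(0)^2$ subject to $\|q\|_\omega\le1$ for all $\omega$.

RESULT 3. *Consider the $2^n$ factorial, with $1\le u\le t$ fixed.*

(a) *There is a mixture of at most $t-u+2$ product designs, with the $\omega$'s and the mixing proportions free of $n$, for which $V_\xi(\theta_y)\le\kappa_{t,u}$ whenever $|y|=u$. It is asymptotically optimal, since $A(t)\ge\kappa_{t,u}-O(1/n)$.*

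(b) *For $t=2$ and $u=1$,*

$$\tfrac{27}4(1-1/n)^2(1-2/n)^2\le A(2)\le\tfrac{27}4 .$$

The design behind (b) is simple. Each factor is independently set at $(x_j,x_j')=(1,0)$ or $(0,1)$, with probability $1/6$ each. The remaining factors are all set at $(0,0)$ on five-sixths of the slides, and all at $(1,1)$ on the others.

3.3. *The threshold for efficiency.* Result 2 suggests a transition when $t$ is of order $\sqrt{nu}$. Our first main result locates it.

RESULT 4. *Consider the $s^n$ factorial, with $u<n$, and let $\gamma=u/\sqrt{n-u}$.*

(a) *If $t\ge u+\sqrt n\,(1+\sqrt{u+1})$, then $\mathrm{Eff}(t)\ge\exp(-2\gamma-\gamma^2)$.*

(b) *If $u\to\infty$, $u/n\to0$ and $t/\sqrt{nu}\to c\in(0,1)$, then*

$$\mathrm{Eff}(t)=\big(c^2e^{1-c^2}\big)^{u+o(u)}.$$

In particular, let $u\to\infty$, $u=o(\sqrt n)$ and $t/\sqrt{nu}\to c>0$. The efficiency of the best local design then tends to one if $c>1$, and to zero exponentially in $u$ if $c<1$. Neither the threshold nor the exponent depends on $s$.

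**4. General factorials.**

4.1. *Preliminaries.* We now allow any numbers of levels and compare designs without fixing a criterion. A set $D$ of treatment combinations is *hierarchical* if $x\in D$ and $y\preceq x$ imply $y\in D$. The parameters of interest are the $\theta_y$ with $y\in D\setminus\{0\}$, and $t$ is always at least their largest order. A design is now called local if it uses only members of $D$. As before, its variances for these parameters do not depend on $t$.

The local designs are *essentially complete* if for every $\xi$ there is a local $\xi'$ such that $V_{\xi'}(\ell)\le V_\xi(\ell)$ for all linear combinations $\ell$ of the parameters of interest. In that case nothing is lost by using a local design under any criterion that is monotone in the dispersion matrix.

Let $t^*(D)$ be the least $t$ for which this holds. By (1), it then holds for all larger $t$.

4.2. *The threshold for completeness.* Our second main result concerns all effects of order at most $u$.

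RESULT 5. *For any $s_1\times\cdots\times s_n$ factorial and $1\le u\le n$,*

$$t^*(B_u)\le\min\Big[\sum_{k=1}^u\Big\lceil\frac\pi2\sqrt{\frac nk}\,\Big\rceil,\ \ u+2\sqrt n\,\big(1+\sqrt{u+1}+2\lceil\log_4u\rceil\big)\Big].$$

*If $u\to\infty$ and $u/n\to0$, then $t^*(B_u)=(2+o(1))\sqrt{nu}$, uniformly in the numbers of levels.*

REMARK 1. For symmetric factorials with $u\to\infty$ and $u=o(\sqrt n)$, there are therefore three regimes. Below $\sqrt{nu}$, local designs are very inefficient. Between $\sqrt{nu}$ and $2\sqrt{nu}$, they are asymptotically optimal for the average variance but do not form an essentially complete class. Above $2\sqrt{nu}$, they do, and the domination is exact.

4.3. *Arbitrary hierarchical sets.* For a treatment combination $x$, let $D_x=\{y\in D:y\preceq x\}$. Join two members of $D_x$ when they differ in one entry. Let $\lambda=\lambda(D)$ be the maximum over $x$ of the largest adjacency eigenvalue of this graph. For a two-level factorial, $\lambda$ is just the largest eigenvalue of the subgraph of the cube induced by $D$.

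Extending the terminology of BM, call a design *$w$-optimal* if it minimizes $\sum_{y\in D\setminus\{0\}}w_yV_\xi(\theta_y)$, where all $w_y>0$.

RESULT 6. *Let $D$ be hierarchical and contain a main effect parameter of every factor. Put $a=\pi\lambda/2$.*

(a) $\lambda\le t^*(D)\le a+3a^{1/3}\log(2a)+2$.

(b) *There is a linear combination of the parameters of interest for which every local design has efficiency at most $t^2/\lambda^2$.*

(c) *If $t\le\lambda/12$, then no local design is $w$-optimal, whatever the positive weights.*

4.4. *Exact designs.* Two remarks connect these results with a finite number $N$ of slides.

REMARK 2. Suppose $\xi$ keeps the parameters of interest estimable and its information matrix has rank $k$. Here $k<\dim\mathcal P_t$, and $k<|D|$ if $\xi$ is local. For any nonnegative weights and $N\ge k$, some $N$-slide design within the support of $\xi$ satisfies

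$$\sum_yw_y\mathrm{Var}(\hat\theta_y)\le\frac{\sigma^2}{N-k+1}\sum_yw_yV_\xi(\theta_y).$$

This is a known consequence of volume sampling [cf. Nikolov, Singh and Tantipongpipat (2019)]. The variance comparisons above therefore apply asymptotically to exact designs when $N/\dim\mathcal P_t\to\infty$.

REMARK 3. For any $N$, one may draw the slides independently from $\xi_{t,u}$. There is then an estimator of each $\theta_y$, $|y|=u$, that is unbiased over the randomization. Its variance is at most $(\sigma^2+L^2)/N$ times the bound in Result 1, where $L=\max|\tau(x)-\tau(x')|$.

**5. Results under effects due to dye-coloring.** In the general dye model of BM, the mean for a slide $(x,x')$ has an extra term $\eta(x)+\eta(x')$, with $\eta$ arbitrary. Then $Q_\xi(f)$ in (1) is replaced by

$$\min_\eta\sum_{x,x'}\xi(x,x')\{f(x)-f(x')+\eta(x)+\eta(x')\}^2 .$$

This is at most $Q_\xi(f)$. Equality holds if $\xi(x,x')=\xi(x',x)$, because the cross term then vanishes. Symmetrizing a design changes neither $Q_\xi$ nor locality. Hence Results 1–6 remain valid under this model, provided the designs constructed are dye-swapped.

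**6. Concluding remarks.**

6.1. *Unblocked experiments.* Suppose each run observes a single treatment combination, and let $A_1(t)$ be the counterpart of $A(t)$ for the main effects of the $2^n$ factorial. We show in the supplement that

$$(n-1)\sin^2\{2t\arcsin(n^{-1/2})\}\le A_1(t)\le4t^2,\tag{2}$$

with the upper bound given by steps (I) and (II) for $u=1$. That design is thus asymptotically optimal whenever $t=o(\sqrt n)$. The value $4$, attained by orthogonal arrays when $t=1$, becomes $4t^2$.

6.2. *Further open issues.* The constants in the two thresholds are sharp as $u\to\infty$; for fixed $u$ we have only bounds. We do not know a closed form for $\kappa_{t,u}$ in general, or the best constant in Result 6(a). Optimal nonrandomized designs with far fewer slides than parameters also remain to be found.

## SUPPLEMENTARY MATERIAL: PROOFS

**A.1. Two basic lemmas.**

LEMMA 1. *Let $f_y\in\mathcal P_t$ for $|y|=u$, and suppose $\sum_y\{f_y(x)-f_y(x')\}^2\le\Delta$ on the support of $\xi$. Then $\sum_yV_\xi(\theta_y)\ge\{\sum_y\theta_y(f_y)\}^2/\Delta$. In particular, for any polynomial $q$ of degree at most $t-u$ with $q(u)\ne0$,*

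$$A(t)\ge\frac{Mq(u)^2}{4\max_{u\le k\le n}\binom ku q(k)^2}.\tag{3}$$

PROOF. Sum the inequalities $|\theta_y(f_y)|\le\{V_\xi(\theta_y)Q_\xi(f_y)\}^{1/2}$ and apply the Cauchy–Schwarz inequality. For (3), take $f_y(x)=I_y(x)q(|x|)$. Then $\theta_y(f_y)=q(u)$ and $\sum_yf_y(x)^2=\binom{|x|}uq(|x|)^2$. ∎

LEMMA 2. *Let $y\ne0$. Suppose $X$ has distribution $\nu$, and $W$ is a random variable with $E\{Wf(X)\}=\theta_y(f)$ for all $f\in\mathcal P_t$. Then $V_{\nu\times\nu}(\theta_y)\le\frac12EW^2$. In particular, if $\theta_y(f)=\sum_x\psi(x)f(x)$ on $\mathcal P_t$, then $V_{\nu\times\nu}(\theta_y)\le\frac12\sum_x\psi(x)^2/\nu(x)$, with $0/0=0$.*

PROOF. Taking $f=1$ gives $EW=0$. Hence $\theta_y(f)^2\le EW^2\,\mathrm{Var}f(X)$, while $Q_{\nu\times\nu}(f)=2\,\mathrm{Var}f(X)$. For the last statement, take $W=\psi(X)/\nu(X)$. ∎

**A.2. Proofs of Results 1–3.** The constructions extrapolate a polynomial in $p$ to $p=0$. For extrapolation designs see Hoel and Levine (1964), and for extrapolation in a treatment probability see Cortez, Eichhorn and Yu (2022). We use the formula of Riesz (1914): for every trigonometric polynomial $T$ of degree at most $t$,

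$$T'(\varphi)=t\sum_{l=1}^{2t}(-1)^{l+1}r_l\,T(\varphi+\varphi_l),\qquad\text{where }\sum_lr_l=1.\tag{4}$$

PROOF OF RESULT 1. Let $J=\{j:y_j\ne0\}$ and $b_j=s_j-1$. For $X$ drawn by step (II) with $0<p<1$, put

$$\chi_p(X)=\prod_{j\in J}\Big\{\frac{b_j\,1(X_j=y_j)}p-\frac{1(X_j=0)}{1-p}\Big\}.$$

The expectation of $\chi_p(X)I_z(X)$ is zero unless $y\preceq z$, in which case it is $\prod_{j\notin J,\,z_j\ne0}(p/b_j)$. So, for $f\in\mathcal P_t$, the function $q(p)=E_p\{\chi_p(X)f(X)\}$ is a polynomial of degree at most $t-u$ with $q(0)=\theta_y(f)$. Also,

$$E_p\chi_p^2=\prod_{j\in J}\Big(\frac{b_j}p+\frac1{1-p}\Big)\le\{p(1-p)\}^{-u}\prod_{j\in J}b_j .$$

The function $T(\varphi)=(\frac12\sin\varphi)^uq(\sin^2(\varphi/2))$ is a trigonometric polynomial of degree at most $t$, and $T^{(u)}(0)=u!\,2^{-u}q(0)$. Applying (4) $u$ times gives $T^{(u)}(0)=t^uE\{\epsilon T(\Phi)\}$, where $\epsilon$ is the product of the signs $(-1)^{l+1}$ of the angles drawn in (I). Thus Lemma 2 applies with

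$$W=\frac{(2t)^u}{u!}\,\epsilon\,(\tfrac12\sin\Phi)^u\chi_p(X),$$

taken as zero if $\sin\Phi=0$. Since $\frac14\sin^2\Phi=p(1-p)$, we get $EW^2\le(2t)^{2u}(u!)^{-2}\prod_Jb_j$. ∎

PROOF OF RESULT 2. Result 1 and $u!\ge(u/e)^u$ give $V(\theta_y)\le\frac12(4e^2bt^2/u^2)^u$.

For a second design, draw $Z$ uniformly subject to $|Z|=u$, and then $X\preceq Z$ uniformly. Lemma 2, with $W=M2^u(-1)^{u-|X|}1(Z=y)$, gives $V(\theta_y)\le\frac12M4^u\le\frac12(4ebn/u)^u$.

The better of the two designs yields the upper bound, since $4e^2<30$. Mixing these better designs over $u=1,\ldots,t$, with weights at least $2^{-u}$, proves the last assertion.

For the lower bound, let $\phi_k=\arcsin\sqrt{k/n}$. Let $d\ge1$ be the largest integer with $d\le t/u$ and $(2d-1)\phi_u\le\pi/2$. The Grover amplitude $g(k)=k^{-1/2}\sin\{(2d-1)\phi_k\}$ is a polynomial in $k$ of degree $d-1$. Hence $q=g^u$ has degree at most $t-u$, and $\binom kuq(k)^2\le1/u!$. By (3) and $Mu!\ge(bn/e)^u$,

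$$A(t)\ge\frac14\Big[\frac{bn}{eu}\sin^2\{(2d-1)\phi_u\}\Big]^u .$$

If $d=\lfloor t/u\rfloor$, then $2d-1\ge t/(2u)$, and the sine is at least $t/(\pi\sqrt{nu})$. Otherwise $(2d+1)\phi_u>\pi/2$, so $(2d-1)\phi_u>\pi/6$ and the sine exceeds $1/2$. In both cases its square is at least $\min(t^2,nu)/(\pi^2nu)$. Finally, $e\pi^2<27$. ∎

PROOF OF RESULT 3. (a) The upper bound follows the geometric argument of Elfving (1952). Let $J$ be the support of $y$. Under $\omega^n$, put $G=\prod_J(x_j-p)$ and $G'=\prod_J(x'_j-p')$, so that

$$\|q\|_\omega^2=E\{q(p)G-q(p')G'\}^2.\tag{5}$$

Taking $p=p'$ and $c_\omega=0$ shows that $\|q\|=\max_\omega\|q\|_\omega$ is a norm.

Consider the functionals

$$\Lambda(q)=E[W\{q(p)G-q(p')G'\}],$$

where $\omega$ is arbitrary and $W$ is a function of $(x_j,x_j')_{j\in J}$ with $EW^2\le1$. Their set is compact, as is seen on absorbing the square roots of the probabilities into $W$. Its support function is $\|\cdot\|$, so its convex hull is the dual unit ball. By Carathéodory's theorem,

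$$q(0)=\sqrt{\kappa_{t,u}}\sum_l\alpha_l\Lambda_l(q)\quad\text{for all }q,$$

for a convex combination of at most $t-u+2$ such functionals. By projection, each $W_l$ can be taken in the span of $G$ and $G'$. None of this depends on $n$ or on the choice of $J$.

For $f\in\mathcal P_t$, let $q_f(p)=\sum_{z\succeq y}\theta_z(f)p^{|z|-u}$. Checking on $f=I_z$ shows that $f(x)-q_f(p)G$ and $f(x')-q_f(p')G'$ are orthogonal to both $G$ and $G'$. Hence

$$\theta_y(f)=q_f(0)=\sqrt{\kappa_{t,u}}\sum_l\alpha_lE_{\omega_l^n}[W_l\{f(x)-f(x')\}].$$

The Cauchy–Schwarz inequality gives $\theta_y(f)^2\le\kappa_{t,u}Q_\xi(f)$ for $\xi=\sum_l\alpha_l\omega_l^n$.

For the lower bound, let $q$ attain $\kappa_{t,u}$. Put $f_y(x)=q(p)\prod_J(x_j-p)$, where now $p=|x|/n$. Then $f_y\in\mathcal P_t$ and $\theta_y(f_y)=q(0)+O(1/n)$. Given $x,x'$, let $\omega$ be the empirical distribution of the pairs $(x_j,x_j')$. The average of $\{f_y(x)-f_y(x')\}^2$ over $y$ is the expectation (5), with the $u$ pairs sampled without replacement. It is therefore at most $1+O(1/n)$, uniformly in $x,x'$. Apply Lemma 1.

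(b) In the design described after Result 3, $x_j$ has mean $p=1/6$ on slides of the first kind and $p=5/6$ on those of the second. For either kind,

$$3E[(x_i-x_i')\{f(x)-f(x')\}]=\theta_i+p\sum_{j\ne i}\theta_{ij},$$

where $\theta_i$ and $\theta_{ij}$ are the main effects and interactions of $f$. Put $W=\frac92(x_i-x_i')$ on slides of the first kind, and take its negative on the others. Then $E[W\{f(x)-f(x')\}]=\theta_i$ and $EW^2=27/4$, which gives the upper bound.

For the lower bound, take $f_i(x)=(x_i-p)(1-2p)$ with $p=|x|/n$. Then $\theta_i(f_i)=(1-1/n)(1-2/n)$. Complementing $x$ leaves $f_i$ unchanged, so we may assume $p,p'\le1/2$. Since the empirical covariance is at least $-pp'$,

$$\begin{aligned}\frac1n\sum_i\{f_i(x)-f_i(x')\}^2&\le p(1-p)(1-2p)^2+p'(1-p')(1-2p')^2+2pp'(1-2p)(1-2p')\\&\le p(1-2p)^2+p'(1-2p')^2\le\tfrac4{27}.\end{aligned}$$

Apply Lemma 1. ∎

**A.3. Proof of Result 4.** We need the following facts [Koekoek, Lesky and Swarttouw (2010), Section 9.5]. For integers $\alpha,\beta\ge0$ and $R\ge1$, the Hahn polynomials $H_0,\ldots,H_R$, normalized by $H_d(0)=1$, are orthogonal for the weight

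$$\mu(m)=\binom{m+\alpha}\alpha\binom{R-m+\beta}\beta,\qquad m=0,\ldots,R.$$

They satisfy $H_d(1)=1-d(d+\alpha+\beta+1)/\{(\alpha+1)R\}$, and $\rho_d=\mu(0)/\sum_m\mu(m)H_d(m)^2$ is given by

$$\rho_d=\frac{(2d+\alpha+\beta+1)(d+\alpha)!\,(d+\alpha+\beta)!}{\alpha!\,d!\,(d+\beta)!}\cdot\frac{R!\,(R+\beta)!}{(R-d)!\,(R+d+\alpha+\beta+1)!}.\tag{6}$$

Put $F_{\alpha,\beta}(r)=\sum_{d\le r}\rho_d$ and $K_r=\sum_{d\le r}\rho_dH_d$. By orthogonality, for $\deg g\le r$,

$$\sum_m\frac{\mu(m)}{\mu(0)}K_r(m)g(m)=g(0),\qquad\sum_m\frac{\mu(m)}{\mu(0)}K_r(m)^2=K_r(0)=F_{\alpha,\beta}(r).\tag{7}$$

LEMMA 3. *For $0\le k\le n$, there is a polynomial $q_k$ of degree at most $\sqrt n\,(1+\sqrt{k+1})$ with $q_k(k)=1$ and $\sum_{j=k+1}^n\binom jkq_k(j)^2\le\frac14$.*

PROOF. The case $k=n$ is trivial. Otherwise take $\alpha=k$, $\beta=0$ and $R=n-k$. The square matrix with entries $\{\rho_d\mu(m)\}^{1/2}H_d(m)$ is orthogonal. Hence

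$$\sum_d\rho_d=1,\qquad\sum_d\rho_dH_d(1)=0,\qquad\sum_d\rho_dH_d(1)^2=\frac1{k+1}.$$

Under the distribution $(\rho_d)$, the variable $d(d+k+1)$ thus has mean $(k+1)R$ and standard deviation $R\sqrt{k+1}$. Let $r=\sqrt n(1+\sqrt{k+1})$. If $d>r$, this variable exceeds its mean by more than two standard deviations. Cantelli's inequality gives $F_{k,0}(r)\ge4/5$. By (7), $q_k(j)=K_r(j-k)/K_r(0)$ satisfies $\sum_{j=k}^n\binom jkq_k(j)^2\le5/4$. ∎

LEMMA 4. $M/2\le A_{\rm loc}\le(M/2)\exp(2\gamma+\gamma^2)$.

PROOF. The lower bound is Lemma 1 with $f_y=I_y$ and $\Delta=2$.

A point $x$ with $|x|=u-i$ lies below $C_i=\binom{n-u+i}ib^i$ points of order $u$, and there are $M\binom ui/C_i$ such $x$. Give each of them mass $\nu(x)=\sqrt{C_i}/(MS)$, where $S=\sum_i\binom uiC_i^{-1/2}$. Lemma 2, applied to the definition of $\theta_y$, yields $A_{\rm loc}\le MS^2/2$.

Since $C_i\ge(n-u)^i/i!$, we have $S\le\sum_i\gamma^i/\sqrt{i!}$. By the Cauchy–Schwarz inequality,

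$$S^2\le\sum_{i\ge0}\Big(\frac\gamma{1+\gamma}\Big)^i\sum_{i\ge0}\frac{(\gamma+\gamma^2)^i}{i!}=(1+\gamma)e^{\gamma+\gamma^2}\le e^{2\gamma+\gamma^2}.\qquad∎$$

PROOF OF RESULT 4(a). The functions $f_y(x)=I_y(x)q_u(|x|)$ lie in $\mathcal P_t$. The vector $(f_y(x))_y$ is zero if $|x|<u$, and a coordinate unit vector if $|x|=u$. If $|x|>u$, it has norm at most $1/2$, and its entries are at most $1/(2\sqrt2)$ in absolute value. Since $1+\frac14+\frac1{\sqrt2}<2$, Lemma 1 applies with $\Delta=2$. Thus $A(t)\ge M/2$, and Lemma 4 completes the proof. ∎

PROOF OF RESULT 4(b). Let $R=n-u$ and $r=t-u$. We first show that

$$\tfrac14M\,F_{u,0}(r)\le A(t)\le\tfrac12(u+1)(u+2)\binom{n+u}ub^u\,F_{u-2,u}(r).\tag{8}$$

The lower bound follows from (3) and (7), with $(\alpha,\beta)=(u,0)$ and $q(k)=K_r(k-u)$.

For the upper bound, take $(\alpha,\beta)=(u-2,u)$, and fix $y$ of order $u$. For $f\in\mathcal P_t$, let $g(m)$ be the average of

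$$\sum_{y'\preceq y}(-1)^{u-|y'|}f(y'+z)$$

over the $\binom Rmb^m$ points $z$ of order $m$ whose support is disjoint from that of $y$. If $f=I_x$, then $g=0$ unless $y\preceq x$, in which case $g(m)=b^{-i}\binom mi/\binom Ri$ with $i=|x|-u$. So $g$ is a polynomial of degree at most $r$ with $g(0)=\theta_y(f)$. By (7),

$$\theta_y(f)=\sum_m\psi_mg(m),\qquad\psi_m=K_r(m)\mu(m)/\mu(0).$$

Choose $\nu$ uniform within each order $k$, with total mass at least $1/\{(k+1)(k+2)\}$ on that order. The points $y'+z$ are distinct. Lemma 2 and the identity $\sum_i\binom ui\binom n{m+i}=\binom{n+u}{m+u}$ give

$$2V_{\nu\times\nu}(\theta_y)\le b^u\sum_m\psi_m^2\,(m+u+1)(m+u+2)\binom{n+u}{m+u}\Big/\binom Rm .$$

Now

$$\frac{\binom{n+u}{m+u}}{\binom Rm}=\frac{\binom{n+u}u\binom nu}{\binom{m+u}u\binom{n-m}u},\qquad\frac{(m+u+1)(m+u+2)}{\binom{m+u}u}\le\frac{(u+1)(u+2)}{\binom{m+u-2}{u-2}}.$$

The sum over $m$ is therefore at most $(u+1)(u+2)\binom{n+u}u\sum_m\psi_m^2\mu(0)/\mu(m)$. Together with (7), this proves (8).

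Since $u=o(n)$, both $A_{\rm loc}$ and $\binom{n+u}ub^u$ equal $Me^{o(u)}$. It remains to show, for both choices of $(\alpha,\beta)$, that

$$u^{-1}\log F_{\alpha,\beta}(r)\to1-c^2+2\log c.\tag{9}$$

Write $d=z\sqrt{nu}$ with $0\le z\le1$. The first fraction in (6) lies between $d^{2\alpha+1}/\alpha!$ and $2(d+2u+1)^{2\alpha+1}/\alpha!$. The second equals

$$\prod_{i=1}^{\alpha+1}\frac1{R+\beta+i}\ \prod_{i=0}^{d-1}\frac{R-i}{R+\alpha+\beta+2+i}=n^{-\alpha-1}e^{-uz^2+o(u)},$$

uniformly in $z$, because $d/n\to0$. Also $\alpha!=u^\alpha e^{-u+o(u)}$. Hence, for each fixed $\delta\in(0,c)$,

$$z^{2\alpha+1}e^{u(1-z^2)-o(u)}\le\sqrt n\,\rho_d\le(z+\delta)^{2\alpha+1}e^{u(1-z^2)+o(u)}.$$

The sum $F_{\alpha,\beta}(r)$ has $O(\sqrt{nu})$ terms, all with $z\le c+o(1)$. Eventually at least $\delta\sqrt{nu}/2$ of them have $z\ge c-\delta$. As $z^2e^{1-z^2}$ increases on $[0,1]$, letting $\delta\to0$ proves (9). ∎

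**A.4. Proofs of Results 5 and 6.** A *kernel of degree $t$* is a family of nonnegative functions $P_y\in\mathcal P_t$, $y\in D$, with sum one. Call it *exact* if $P_y(y)=1$ for every $y\in D$.

LEMMA 5. *If an exact kernel of degree $t$ exists, then $t^*(D)\le t$.*

PROOF. Since $\theta_y(P_y)=1$, every $y\in D$ has $|y|\le t$. Given $\xi$, define the local design

$$\xi'(y,y')=\sum_{x,x'}\xi(x,x')P_y(x)P_{y'}(x').$$

For any function $g$ on $D$, the function $f=\sum_yg(y)P_y$ lies in $\mathcal P_t$ and agrees with $g$ on $D$. Thus $\ell(f)=\ell(g)$, while $Q_\xi(f)\le Q_{\xi'}(g)$ by Jensen's inequality. By (1), $V_{\xi'}(\ell)\le V_\xi(\ell)$. ∎

The next lemma makes a kernel exact, even when the $P_y(y)$ are small.

LEMMA 6. *Let a kernel of degree $d$ satisfy $P_y(x)=0$ unless $y\preceq x$, and $P_y(y)\ge\varepsilon>0$ for all $y\in D$. Let $h$ be a polynomial with $h(0)=1$ and $0\le h(k)\le\varepsilon$ for $k=1,\ldots,n$. Then $t^*(D)\le d+\deg h$.*

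PROOF. Write $\delta_y$ for the unit mass at $y$, and $y\prec x$ if $y\preceq x$ and $y\neq x$. We define probability measures $R_y$ on $D$, for $y\in D$, by induction on $|y|$. Once $R_y$ is defined, put

$$\Pi_y(x)=\frac{h(|x|-|y|)}{P_y(y)}\,\delta_y+\Big\{1-\frac{h(|x|-|y|)}{P_y(y)}\Big\}R_y .$$

This is a probability measure whenever $y\prec x$. For $x\in D$, define $R_x$ by

$$\{1-P_x(x)\}R_x=\sum_{y\prec x}P_y(x)\Pi_y(x),$$

choosing it arbitrarily if $P_x(x)=1$.

The coordinates of $\widetilde P(x)=\sum_{y\in D}P_y(x)\Pi_y(x)$ lie in $\mathcal P_{d+\deg h}$. If $x\notin D$, then $\widetilde P(x)$ is a mixture of probability measures. If $x\in D$, the term $y=x$ equals $\delta_x-\{1-P_x(x)\}R_x$, so $\widetilde P(x)=\delta_x$. Thus $\widetilde P$ is an exact kernel, and Lemma 5 applies. ∎

The lower bounds rest on a vector version of the inequality of Aaronson et al. (2021) between spectral sensitivity and degree.

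LEMMA 7. *Let $\Gamma$ be the adjacency matrix of the cube $\{0,1\}^n$. Let $f$ be a vector-valued function on the cube with components in $\mathcal P_t$, and let $F$ denote multiplication of scalar functions by $f$. With $\Gamma$ acting componentwise,*

$$\|\Gamma F-F\Gamma\|\le2t\max_x\|f(x)\|.$$

PROOF. The Walsh function indexed by $S\subseteq\{1,\ldots,n\}$ is an eigenvector of $\Gamma$ with eigenvalue $n-2|S|$. Multiplication by a member of $\mathcal P_t$ changes $|S|$ by at most $t$. Hence $e^{i\varphi\Gamma/2}Fe^{-i\varphi\Gamma/2}$ is a matrix-valued trigonometric polynomial of degree at most $t$, with norm $\max\|f\|$. Apply (4) at $\varphi=0$. ∎

PROOF OF RESULT 6(b). Choose $x^*$ attaining $\lambda$. Making a zero entry of $x^*$ nonzero can only enlarge $D_{x^*}$, so we may suppose $|x^*|=n$. Identify $\{y:y\preceq x^*\}$ with the cube.

Let $v\ge0$ be a unit eigenvector of the graph $D_{x^*}$ for $\lambda$, extended by zero. Then $v'_y=(-1)^{|y|}v_y$ is an eigenvector of that graph for $-\lambda$. Put

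$$\ell(f)=\langle v',Fv\rangle=\sum_y(-1)^{|y|}v_y^2f(y).$$

Since $\ell(1)=\langle v',v\rangle=0$, this is a combination of the parameters of interest. The vectors $Fv$ and $Fv'$ vanish off $D_{x^*}$, so $\langle v',(\Gamma F-F\Gamma)v\rangle=-2\lambda\ell(f)$. By Lemma 7, $|\ell(f)|\le(t/\lambda)\max|f|$ on $\mathcal P_t$.

The Hahn–Banach theorem now gives $\ell(f)=\sum_x\psi(x)f(x)$ on $\mathcal P_t$, with $\sum|\psi|\le t/\lambda$ and $\sum\psi=0$. Let $\xi$ be the product of the normalized positive and negative parts of $\psi$. Then $V_\xi(\ell)\le t^2/(4\lambda^2)$.

On the other hand, $g(y)=(-1)^{|y|}$ on $D$ has $\ell(g)=1$, and $Q_{\xi'}(g)\le4$ for every local $\xi'$. Hence $V_{\xi'}(\ell)\ge1/4$. ∎

PROOF OF RESULT 6(a). The lower bound follows from (b). The upper bound uses perfect state transfer on the cube [Christandl et al. (2004)].

Some $D_x$ contains a star with $n$ edges, so $\lambda\ge\sqrt n$. Put $d=\lceil a+3a^{1/3}\log(2a)\rceil$ and $\zeta=a^{-1/3}<1$. If a function is analytic and bounded by $K$ inside the ellipse with foci $\pm1$ and semiaxis sum $e^\zeta$, then its Chebyshev truncation of degree $d$ has error at most $2Ke^{-d\zeta}/(e^\zeta-1)$ on $[-1,1]$ [Trefethen (2013), Theorem 8.2]. For $e^{iaz}$ we may take $K=e^{a\sinh\zeta}\le e^{a\zeta+1/5}$. The error is then at most $2e^{1/5}a^{1/3}(2a)^{-3}<1/(4n)$.

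Rescaling the variable and dividing by $1+1/(4n)$, we obtain a complex polynomial $g$ of degree at most $d$ such that

$$|g(z)|\le1,\qquad|g(z)-e^{i\pi z/2}|\le1/(2n)\qquad(-\lambda\le z\le\lambda).$$

For $l\neq0$, let $\Gamma_{jl}$ be the adjacency matrix on $D$ of the edges that switch factor $j$ between levels $0$ and $l$. Put $\Gamma(x)=\sum_{j,l}1(x_j=l)\Gamma_{jl}$. The component of $0$ in this graph is $D_x$, whose eigenvalues lie in $[-\lambda,\lambda]$. Define

$$P_y(x)=|\langle\delta_y,g(\Gamma(x))\delta_0\rangle|^2\quad(y\ne0),\qquad P_0=1-\sum_{y\ne0}P_y .$$

These functions are nonnegative because $|g|\le1$, and $P_y(x)=0$ unless $y\preceq x$.

For $y\ne0$, expansion of the square expresses $P_y$ as a linear combination of products of indicators along closed walks of length at most $2d$. A closed walk changes each factor that it touches at least twice, so it touches at most $d$ factors. Hence $P_y\in\mathcal P_d$.

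If $x\in D$, then $D_x$ is a full cube. On it, $e^{i\pi\Gamma(x)/2}$ is a tensor product of matrices $\begin{pmatrix}0&i\\i&0\end{pmatrix}$, and sends $\delta_0$ to $i^{|x|}\delta_x$. So $P_x(x)\ge\{1-1/(2n)\}^2\ge1-1/n$. Lemma 6, with $h(k)=1-k/n$, gives $t^*(D)\le d+1$. ∎

PROOF OF RESULT 6(c). For $f=(f_y)_{y\in D\setminus\{0\}}$ with components in $\mathcal P_t$, put

$$L(f)=\sum_y\sqrt{w_y}\,\theta_y(f_y)=\sum_{x\in D}\langle k_x,f(x)\rangle,\qquad(k_x)_y=\sqrt{w_y}\,(-1)^{|y|-|x|}I_x(y).$$

If $x,z\in D$ are adjacent in one of the graphs of Section 4.3, then $\langle k_x,k_z\rangle<0$.

By (1), the criterion equals $\sup_f\{2L(f)-\sum\xi(x,x')\|f(x)-f(x')\|^2\}$. By the minimax theorem, its minimum over $\xi$ is the supremum of $2L(f)-(\operatorname{diam}f)^2$. This supremum is attained at a nonconstant $f$, since the diameter is a norm modulo constants.

Suppose a local $\xi$ is optimal. Then $(\xi,f)$ is a saddle point. So $\xi$ is supported on pairs attaining the diameter of $f$, and stationarity in $f$ gives

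$$k_x=\sum_{x'}\{\xi(x,x')+\xi(x',x)\}\{f(x)-f(x')\}\qquad(x\in D).$$

Rescale $f$ to have diameter one. For adjacent $x,z$, there must be unit vectors $f(x)-f(x')$ and $f(z)-f(z')$ with negative inner product. Their distance exceeds $\sqrt2$, whence $\|f(x)-f(z)\|>\sqrt2-1$.

By Jung's theorem, a set of diameter one lies in a ball of radius $1/\sqrt2$. Translate $f$ so that $\max\|f\|^2\le1/2$. With $v$ as in the proof of (b), Lemma 7 gives

$$t\ge|\langle Fv,(\Gamma F-F\Gamma)v\rangle|=\sum_{\text{edges }\{x,z\}}v_xv_z\|f(x)-f(z)\|^2>(\sqrt2-1)^2\frac\lambda2>\frac\lambda{12}.\qquad∎$$

PROOF OF RESULT 5. The first bound is a polynomial form of repeated exact search [cf. Buhrman et al. (1999)]. For $1\le k\le u$, let $d_k=\lceil\frac\pi2\sqrt{n/k}\rceil$, so that $\sin^2\{\pi/(2d_k)\}\le k/n$. With $T_d$ the Chebyshev polynomial, put

$$g_k(j)=\frac12-\frac12T_{d_k}\Big(1-\frac{2j}k\sin^2\frac\pi{2d_k}\Big).$$

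Then $0\le g_k\le1$ on $[0,n]$, $g_k(0)=0$ and $g_k(k)=1$.

Given $x$, start from $y=0$ and perform steps $k=u,\ldots,1$. At step $k$, let $j=|x|-|y|$. With probability $g_k(j)$, copy into $y$ one of the $j$ missing nonzero entries of $x$, chosen uniformly. Since $g_k(j)/j$ is a polynomial of degree $d_k-1$, each transition probability is given by a member of $\mathcal P_{d_k}$. The distribution of the final $y$ is therefore a kernel of degree $\sum d_k$. If $|x|\le u$, induction shows that $j\le k-1$ after step $k$, so the process ends at $x$. The kernel is exact, and Lemma 5 applies.

For the second bound, take the polynomials of Lemma 3 and define

$$P_y(x)=u^{-1}I_y(x)\,q_{|y|}(|x|)^2\quad(1\le|y|\le u),\qquad P_0=1-\sum_{y\ne0}P_y .$$

The terms of each order $k$ add up to $u^{-1}\binom{|x|}kq_k(|x|)^2\le1/u$. So this is a kernel, of degree at most $u+2\sqrt n(1+\sqrt{u+1})$, and $P_y(y)\ge1/u$. The polynomial $h=q_0^{\,2\lceil\log_4u\rceil}$ has degree at most $4\sqrt n\lceil\log_4u\rceil$ and meets the conditions of Lemma 6 with $\varepsilon=1/u$. This proves the second bound, which is $(2+o(1))\sqrt{nu}$ when $u\to\infty$ and $u=o(n)$.

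Finally, $t^*(B_u)\ge\lambda(B_u)$ by Result 6. On the cube, take a nonnegative vector that is constant within each order, has squared norm $1/j$ on each of the orders $u-j+1,\ldots,u$, and vanishes elsewhere. Consecutive orders $k,k+1$ in this range contribute $2\sqrt{(k+1)(n-k)}/j$ to its Rayleigh quotient. Thus

$$\lambda(B_u)\ge2(1-1/j)\sqrt{(u-j)(n-u)}.$$

The choice $j=\lceil\sqrt u\rceil$ completes the proof. ∎

**A.5. Proofs of Remarks 2 and 3 and of (2).** For Remark 2, choose coordinates on the range of the information matrix in which it is the $k\times k$ identity. The criterion for $\xi$ is then $\operatorname{tr}C$ for a nonnegative definite $C$. Let $S$ be the information matrix of $N$ slides drawn independently from $\xi$. The Cauchy–Binet formula gives

$$E\det S=\frac{N!}{(N-k)!},\qquad E\operatorname{adj}S=\frac{N!}{(N-k+1)!}\,I .$$

So $\operatorname{tr}(C\operatorname{adj}S)-\operatorname{tr}(C)\det S/(N-k+1)$ has mean zero. It is nonnegative for singular $S$, and hence nonpositive for some nonsingular $S$. Division by $\det S$ proves the claim.

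For Remark 3, let $W,W'$ be the weights from the proof of Result 1 for the two samples on a slide, and let $Y$ be the observed log ratio. They satisfy $EW=EW'=0$, and the two samples are independent. So $(W-W')Y/2$ has mean $\theta_y$ and second moment at most $(\sigma^2+L^2)EW^2/2$. Average over the slides.

For (2), the quadratic form in (1) becomes $\sum_x\nu(x)f(x)^2$. The proof of Result 1 gives $V\le EW^2\le4t^2$. For the lower bound, put

$$f_i(x)=2n^{-1/2}(x_i-p)U_{t-1}(1-2p),\qquad p=|x|/n,$$

where $U_{t-1}$ is the Chebyshev polynomial of the second kind. Then $f_i\in\mathcal P_t$ and $\sum_if_i(x)^2=\sin^2(2t\arcsin\sqrt p)\le1$. Also $\theta_i(f_i)=(1-1/n)^{1/2}\sin\{2t\arcsin(n^{-1/2})\}$. The argument of Lemma 1 now gives (2). ∎

## REFERENCES

Aaronson, S., Ben-David, S., Kothari, R., Rao, S. and Tal, A. (2021). Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem. *Proc. 53rd STOC*. arXiv:2010.12629.

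Banerjee, T. and Mukerjee, R. (2008). Optimal factorial designs for cDNA microarray experiments. *Ann. Appl. Statist.* **2** 366–385.

Beals, R., Buhrman, H., Cleve, R., Mosca, M. and de Wolf, R. (2001). Quantum lower bounds by polynomials. *J. ACM* **48** 778–797.

Buhrman, H., Cleve, R., de Wolf, R. and Zalka, C. (1999). Bounds for small-error and zero-error quantum algorithms. *Proc. 40th FOCS* 358–368.

Christandl, M., Datta, N., Ekert, A. and Landahl, A. J. (2004). Perfect state transfer in quantum spin networks. *Phys. Rev. Lett.* **92** 187902.

Cortez, M., Eichhorn, M. and Yu, C. L. (2022). Staggered rollout designs enable causal inference under interference without network knowledge. *Adv. Neural Inf. Process. Syst.* **35**.

Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* **23** 255–262.

Glonek, G. F. V. and Solomon, P. J. (2004). Factorial and time course designs for cDNA microarray experiments. *Biostatistics* **5** 89–111.

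Grover, L. K. (1996). A fast quantum mechanical algorithm for database search. *Proc. 28th STOC* 212–219.

Hoel, P. G. and Levine, A. (1964). Optimal spacing and weighting in polynomial prediction. *Ann. Math. Statist.* **35** 1553–1560.

Karunanayaka, R. C. and Tang, B. (2017). Compromise designs under baseline parameterization. *J. Statist. Plann. Inference* **190** 32–38.

Klauck, H., Špalek, R. and de Wolf, R. (2007). Quantum and classical strong direct product theorems and optimal time-space tradeoffs. *SIAM J. Comput.* **36** 1472–1493.

Koekoek, R., Lesky, P. A. and Swarttouw, R. F. (2010). *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer, Berlin.

Mukerjee, R. and Huda, S. (2016). Approximate theory-aided robust efficient factorial fractions under baseline parametrization. *Ann. Inst. Statist. Math.* **68** 787–803.

Mukerjee, R. and Tang, B. (2012). Optimal fractions of two-level factorials under a baseline parameterization. *Biometrika* **99** 71–84.

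Nikolov, A., Singh, M. and Tantipongpipat, U. (2019). Proportional volume sampling and approximation algorithms for A-optimal design. *Proc. 30th SODA*.

Riesz, M. (1914). Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresber. Deutsch. Math.-Verein.* **23** 354–368.

Sun, C.-Y. and Tang, B. (2022). Relationship between orthogonal and baseline parameterizations and its application to design constructions. *Statist. Sinica* **32** 239–250.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM, Philadelphia.

Xia, X., Sun, F. and Wang, C. (to appear). Minimum aberration fractional factorial designs under baseline parameterization. *Statist. Sinica*. doi:10.5705/ss.202025.0061.

Yang, Y. H. and Speed, T. (2002). Design issues for cDNA microarray experiments. *Nat. Rev. Genet.* **3** 579–588.

Zhang, R. and Mukerjee, R. (2013). Highly efficient factorial designs for cDNA microarray experiments: Use of approximate theory together with a step-up step-down procedure. *Stat. Appl. Genet. Mol. Biol.* **12** 489–503.
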